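\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Minimal Variance of $N$-point Correlation Estimators\\
for Clustered Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Poisson process of density $\lambda$, the Szapudi--Szalay estimator of
the $N$-point correlations has variance proportional to $\lambda^{-N}$. We
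determine, to leading order at high density, the smallest variance that any
unbiased estimator can have when the points are clustered. The result holds
for every $N\ge2$ and for general survey shapes and bins. It covers rapidly
mixing processes with small-scale clustering of any strength, and lognormal
Cox processes with large-scale power comparable to the shot noise. The minimum
is a finite sum of explicit quadratic forms, and exactly unbiased tuple counts
approach it. In the first class the Szapudi--Szalay estimator is optimal for
bins with separated vertices. For other bins it can lose an arbitrarily large
factor, which a reweighting recovers without any model of the clustering. In
the second class the loss can be arbitrarily large for every bin. For analytic
density fields of fixed amplitude, the minimal variance tends to zero,
although the Szapudi--Szalay variance stays above a positive constant.
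\end{abstract}

\noindent{\bf keywords} large scale structure of the universe -- methods:
statistical -- point processes

\section{Introduction}

Unbiased estimators of the same correlation function can have very different
errors. For pairs, Landy \& Szalay (1993) showed that $(DD-2DR+RR)/RR$ has no
term of order $1/\lambda$ in its Poisson variance, where $\lambda$ is the
density of the data $D$, and $R$ is a random catalog. Related corrections were
studied by Ripley (1988) and Hamilton (1993), and Stein (1993) obtained
asymptotic optimality for pairs in the Poisson case. Szapudi \& Szalay (1998,
hereafter SS; see also Szapudi \& Szalay 1999) introduced the estimator
$(D-R)^N/R^N$ and proved that its Poisson variance is proportional to
$\lambda^{-N}$. They conjectured that it remains better than the earlier
estimators when the points are correlated.

With correlations, more is known about the variance of particular estimators
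than about the best one. Bernstein (1994) treated pairs, and Szapudi (2000)
gave the covariance of the SS estimator for a general process. Stein (1995)
showed that the faster convergence of corrected pair estimators persists for
many non-Poisson processes if the separation grows with the survey.
Vargas-Maga\~na et al.\ (2013) and Baxter \& Rozo (2013) improved on the
Landy--Szalay estimator within families built from the usual pair counts.
Starting from a Gaussian or nearly Gaussian likelihood, one is led to quadratic
and cubic estimators with inverse covariance weights (Tegmark 1997; Babich
2005; Creminelli et al.\ 2006; Philcox 2021a,b). Their optimality refers to
that likelihood, whereas a catalog of points contains much more than its
smoothed density field. We know of no earlier sharp lower bound, in the high
density limit, that applies to all unbiased functions of a clustered catalog.

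Our aims are (i) to find this bound for all $N$, (ii) to construct estimators
that approach it, and (iii) to decide when the SS estimator is optimal and how
much it can lose. \S2 explains the effect of clustering informally and states
the results. \S3 contains the proofs. Examples and limitations are discussed
in \S4.

\section{Minimal Variance in the Presence of Clustering}

The survey is a compact set $W\subset\R^d$ with $|W|>0$ and $|\partial W|=0$.
A \emph{process} is a simple stationary point process whose counts in bounded
sets have all moments. As in SS, the density $\lambda$ is known and the random
catalog is infinitely dense. For a bounded kernel $h$ of $k$ points with
bounded support, the symbolic power $(D-R)^k$ is
\begin{equation}
 J(h)=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\lambda^{-|I|}
 \sum_{\substack{x_i\in D,\ i\in I\\ \text{distinct}}}
 \int h(x_1,\dots,x_k)\prod_{i\notin I}dx_i .
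\end{equation}
Fix $N\ge2$ and a symmetric kernel $\Phi$ that vanishes outside $W^N$ and
includes the normalization. The SS estimator is $w_N=J(\Phi)$, and their
theorem for the Poisson process reads
\begin{equation}\label{eq:ss}
 \Var w_N=N!\,\|\Phi\|^2\lambda^{-N}.
\end{equation}
Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to Lebesgue measure. We assume that
$\Phi$ is \emph{regular}: for each $j\ge0$ it is continuous at
$(z_1,z_1,\dots,z_j,z_j,y)$ for almost all $(z,y)\in(\R^d)^{N-j}$. The usual
kernels for correlation functions, multispectra and counts in cells are
regular.

An estimator $T$ is any measurable function of $D\cap W$. It is
\emph{unbiased} if it is integrable with $\avg{T}=\avg{w_N}$ for every process
of density $\lambda$. For a given process let
\[
 V_\lambda=\inf\{\Var T:\ T\text{ unbiased}\}.
\]
The competitors need not be polynomials, and they may be tailored to that
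process. We let $\lambda\to\infty$ in two classes.

\medskip\noindent{\bf Class A (small-scale clustering of any strength).}
Here $D=X/L$ and $\lambda=L^d$, where $X$ is a fixed process of unit density.
Equivalently, the survey and the bin grow relative to the correlation length.
We assume that all reduced factorial cumulant measures of $X$ have finite total
variation. We also assume that, for some $a$ and every $q$, the coefficient of
absolute regularity satisfies
\begin{equation}\label{eq:mix}
 \beta(X\cap A,\,X\cap B)\le c_q(1+\diam A)^a(1+\dist(A,B))^{-q}
\end{equation}
for bounded $A$ and arbitrary Borel $B$. Let $\tau=\int\xi$ be the integral of
the two-point function of $X$, and assume $s=1+\tau>0$.

The class contains every process with $s>0$ and a finite range of dependence.
It also contains the Poisson cluster (halo) models whose cluster size $m$ and
cluster diameter have all moments. For these $s=\avg{m^2}/\avg m$, and
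(\ref{eq:mix}) holds because deleting the clusters that meet both $A$ and $B$
makes the two restrictions independent.

\medskip\noindent{\bf Class B (large-scale clustering).}
Let $g$ be any centered stationary Gaussian field with continuous paths, and
let $K$ be its covariance. Given $g$, the points are Poisson with density
$\lambda\rho$, where
\[
 \rho=\exp\big(\epsilon g-\epsilon^2K(0)/2\big),\qquad \epsilon=\lambda^{-1/2}.
\]
Thus $\lambda\xi\to K$, so that the power spectrum is comparable to the shot
noise. No decay of $K$ is required.

\medskip
An informal argument suggests the answer. In both classes $\sqrt\lambda$ times
the overdensity is nearly Gaussian, with covariance operator on $L^2(W)$
\[
 C=I+\Xi,\qquad
 \Xi=\tau I\ \ \text{(A)},\qquad
 \Xi f(x)=\int_WK(x-y)f(y)\,dy\ \ \text{(B)}.
\]
By counting only distinct points, $w_N$ removes the self-pairs that make up
$I$. It does not remove the correlated pairs that make up $\Xi$. Hence terms of
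orders $N-2,N-4,\dots$ reappear, obtained from $\Phi$ by the contraction
\[
 \tr h(y)=\tau\int h(z,z,y)\,dz\ \ \text{(A)},\qquad
 \tr h(y)=\int K(z-z')h(z,z',y)\,dz\,dz'\ \ \text{(B)}.
\]
Their kernels are
\begin{equation}
 \Phi_k=c_{N,j}\tr^j\Phi,\qquad
 c_{N,j}=\frac{N!}{2^j\,j!\,(N-2j)!},\qquad k=N-2j\ge1 .
\end{equation}
On the other hand, weight can be moved between translates of a tuple without
changing the mean of an estimator. This can be done separately at each order.
We shall prove that nothing else lowers the variance.

For $k\ge2$ let $\cI_k$ be the space of symmetric functions in $L^2(W^k)$ that
depend only on the differences of their arguments. Put $\cI_1=\{0\}$, which
reflects that $\lambda$ is known. Let $\cP$ be the orthogonal projection onto
$\cI_k$. For $k\ge2$ it averages a kernel over the translations that keep the
tuple in $W$. Write $\|f\|_C^2=(f,C^{\otimes k}f)$, and let $\Phi_k^*$ be the
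unique kernel with
\begin{equation}\label{eq:star}
 C^{\otimes k}\Phi_k^*\in\cI_k,\qquad \cP\Phi_k^*=\cP\Phi_k .
\end{equation}
In class A this is simply $\Phi_k^*=\cP\Phi_k$.

\begin{theorem}\label{th:main}
In classes A and B, with sums over $k=N,N-2,\dots\ge1$,
\begin{align}
 \lim\lambda^N\Var w_N&=\sum_k k!\,\|\Phi_k\|_C^2,\label{eq:varw}\\
 \lim\lambda^NV_\lambda&=\sum_k k!\,\|\Phi_k^*\|_C^2.\label{eq:min}
\end{align}
The value (\ref{eq:min}) is approached arbitrarily closely by unbiased
estimators
\begin{equation}\label{eq:new}
 T=w_N+\sum_{k=1}^N\lambda^{(k-N)/2}J(n_k),
\end{equation}
with continuous kernels $n_k$ that do not depend on $\lambda$. The two limits
agree if and only if $C^{\otimes k}\Phi_k\in\cI_k$ for all $k$.
\end{theorem}

Equation (\ref{eq:varw}) is a limit of the covariance formula of Szapudi
(2000), and we rederive it for completeness. The main result is
(\ref{eq:min}). As a first consequence, take class A and an ordinary bin, that
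is, $\Phi\in\cI_N$ vanishing whenever two vertices are closer than some fixed
distance. All contractions then vanish, and
\begin{equation}\label{eq:cor}
 V_\lambda\sim\Var w_N\sim N!\,\|\Phi\|^2\,(s/\lambda)^N .
\end{equation}
Thus (\ref{eq:ss}) survives arbitrarily strong small-scale clustering, with
$\lambda$ replaced by $\lambda/s$. In this regime the conjecture of SS holds to
leading order against every unbiased competitor.

For general bins the kernels in (\ref{eq:new}) depend on $C$. In class A this
dependence can be avoided by reweighting the $N$-tuples.

\begin{theorem}\label{th:free}
Suppose $\cP\Phi\ne0$, and let $s_0,\eta>0$. There is a regular kernel
$\tilde\Phi$ on $W^N$, depending only on $\Phi,W,s_0,\eta$, such that
\[
 \lim\ \Var J(\tilde\Phi)/V_\lambda\le1+\eta
\]
for every member of class A with $s\ge s_0$. For even $N$ the estimator
$J(\tilde\Phi)$ is exactly unbiased. For odd $N$ its bias in class A is
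$o(\lambda^{-N/2})$.
\end{theorem}

With large-scale power the SS estimator can be far from optimal for every bin.
This includes the Landy--Szalay case $N=2$.

\begin{theorem}\label{th:loss}
Suppose $\|\Phi\|>0$. Let $g_0$ be a centered stationary Gaussian field with
covariance $K_0\ne0$, whose spectral density $p$ satisfies
$\int e^{\kappa|\omega|}p(\omega)\,d\omega<\infty$ for some $\kappa>0$.
\begin{itemize}
\item[(a)] In class B with $K=\alpha K_0$, the ratio
$\lim_\lambda V_\lambda/\Var w_N$ tends to zero as $\alpha\to\infty$.
\item[(b)] Let $D$ be the Cox process with density
$\lambda\exp(g_0-K_0(0)/2)$, so that the clustering amplitude is fixed. As
$\lambda\to\infty$, $\Var w_N$ tends to a positive constant, while
$V_\lambda\to0$.
\end{itemize}
\end{theorem}

\section{Derivation of the Minimal Variance}

Let $\cH$ be the Hilbert space of sequences $f=(f_k)_{k\ge1}$ of symmetric
kernels on $W^k$, with $\|f\|_\cH^2=\sum_kk!\,\|f_k\|_C^2$. For a regular
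symmetric kernel $h$ of order $n$, let $[h]\in\cH$ have the components
$c_{n,j}\tr^jh$ at the orders $n-2j\ge1$, and no others. Thus
$[\Phi]=(\Phi_k)$. Symmetrizing a kernel does not change $J$. We write
$\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\medskip\noindent{\it Covariances.}
The first lemma, applied to $h=h'=\Phi$, gives (\ref{eq:varw}).

\begin{lemma}\label{le:cov}
For regular symmetric kernels $h,h'$ of orders $n,n'$,
\[
 \Cov\big(\lambda^{n/2}J(h),\lambda^{n'/2}J(h')\big)\to([h],[h'])_\cH .
\]
In class A, $\avg{J(h)}=o(\lambda^{-n/2})$ if $n$ is odd.
\end{lemma}

\begin{proof}
In the product $J(h)J(h')$, some $i$ variables of $h$ fall on the same data
points as $i$ variables of $h'$. Merge each such pair into one variable, which
carries an extra factor $1/\lambda$. Then expand the factorial moment measures
into factorial cumulants. An unmerged variable that forms a block by itself
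occurs once from $D$ and once from $-R$, and these terms cancel. What remains
is a sum over mergings and partitions in which every block contains at least
two of the original $n+n'$ variables.

Consider class A. Let $\xi_m$ be the reduced factorial cumulant measure of $X$
of order $m$. After division by $\lambda^m$, the cumulant measure of $D$ acts
on a function $f$ as
\[
 \lambda^{1-m}\int f(x,x+v_2/L,\dots,x+v_m/L)\,dx\,\xi_m(dv).
\]
A block containing $b$ original variables is therefore $O(\lambda^{1-b})$, or
$O(\lambda^{1-b/2})$ after multiplication by $\lambda^{(n+n')/2}$. Only blocks
with $b=2$ survive. Such a block is either a merged pair, of weight $1$, or a
pair joined by $\xi_2$, of weight $\tau$. By regularity and dominated
convergence, its two variables may be set equal in the limit. So the limit is a
sum over pairings of the $n+n'$ variables, with $\Xi$ on pairs inside one
kernel and $C$ on pairs between the kernels. The same count with $n'=0$ gives
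the limit of the mean, which is zero for odd $n$.

For a Cox process with density $\lambda\rho=\lambda(1+\delta)$, the expansion
conditional on $\rho$ has only singleton blocks. It gives
$\avg{J(h)\mid\rho}=\int h\,\delta^{\otimes n}$ and
\begin{equation}\label{eq:cox}
 \avg{J(h)J(h')\mid\rho}=\sum_i\binom ni\binom{n'}i\frac{i!}{\lambda^i}
 \int h(x,y)h'(x,y')\,\rho^{\otimes i}(x)\,
 \delta^{\otimes(n-i)}(y)\,\delta^{\otimes(n'-i)}(y').
\end{equation}
In class B, $\sqrt\lambda\,\delta(x)\to g(x)$ in every $L^p$, uniformly in $x$.
Wick's formula then gives the same sum over pairings.

There are $c_{n,j}c_{n',j'}k!$ pairings with $k=n-2j=n'-2j'$ pairs between the
kernels. Those with $k=0$ give the product of the means, and the rest give
$([h],[h'])_\cH$.
\end{proof}

\noindent{\it The upper bound.}
Let $\cN_k$ be the orthogonal complement of $\cI_k$ among the symmetric
functions in $L^2(W^k)$. Let $\Omega_k$ be the open set of tuples of distinct
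interior points of $W$. It has full measure in $W^k$. Call a kernel $n$
\emph{balanced} if
\[
 \int n(x_1+t,\dots,x_k+t)\,dt=0\quad\text{for all }x .
\]
For $k\ge2$ let $\cN_k^0$ consist of the balanced symmetric kernels in
$C_c(\Omega_k)$, and put $\cN_1^0=C_c(\Omega_1)$. A \emph{test kernel} of order
$k\ge2$ is a continuous, symmetric, translation invariant function on
$(\R^d)^k$ that vanishes unless all mutual distances lie in some interval
$[r_0,r_1]$ with $r_0>0$.

\begin{lemma}\label{le:null}
(a) If $n$ is balanced or of order one, then $\avg{J(n)}=0$ for every process
of density $\lambda$. (b) $\cN_k^0$ is dense in $\cN_k$. For $k\ge2$ the
restrictions of test kernels are dense in $\cI_k$.
\end{lemma}

\begin{proof}
Use the coordinates $t=x_1$ and $v=(x_i-x_1)_{i\ge2}$. The mean of $J(n)$ is
the integral of $n$ against a translation invariant signed measure. This
measure has the form $dt\,M(dv)$, and it vanishes when $k=1$. This proves (a).

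In (b) the case $k=1$ is clear. For $k\ge2$, Fubini's theorem gives
$\cN_k^0\subset\cN_k$. Take open boxes $B\times V$ and $B'\times V$ in
$\Omega_k$, and functions $a\in C_c(B)$, $a'\in C_c(B')$, $\psi\in C_c(V)$ with
$\int a=\int a'$. The symmetrization of $(a(t)-a'(t))\psi(v)$ lies in
$\cN_k^0$. Using countably many of these kernels, we see that a symmetric
$f\perp\cN_k^0$ is constant in $t$ for almost every $v$, so $f\in\cI_k$.
Finally, if $f\in\cI_k$ is orthogonal to all test kernels, then
$\int f(t,v)\,dt=0$ for almost every $v$, so $f=0$.
\end{proof}

The orthogonal complement of $\bigoplus_k\cN_k$ in $\cH$ is
\[
 \cM=\bigoplus_{k\ge2}(C^{-1})^{\otimes k}\cI_k .
\]
Hence (\ref{eq:star}) has a unique solution, and $\Phi^*=(\Phi_k^*)$ is the
orthogonal projection of $[\Phi]$ onto $\cM$. This gives the criterion for
equality of (\ref{eq:varw}) and (\ref{eq:min}). It also gives
\begin{equation}\label{eq:dual}
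 \|\Phi^*\|_\cH^2=\sup_{f\in\cM}\big\{2([\Phi],f)_\cH-\|f\|_\cH^2\big\}.
\end{equation}

Let $n\in\cN_k^0$. In class A its contractions vanish, because its support
avoids the diagonals. In class B its contractions of positive order are
balanced if $k\ge2$, because $K(z-z')$ is translation invariant. In both cases
$[n]-n\in\bigoplus_{l<k}\cN_l$. By induction on $k$ and
Lemma~\ref{le:null}(b), the closed span of the vectors $[n]$, with
$n\in\cN_k^0$ and $k\le N$, contains $\bigoplus_{k\le N}\cN_k$. In particular
it contains $\Phi^*-[\Phi]$. So we can choose $n_k\in\cN_k^0$ with
$[\Phi]+\sum_k[n_k]$ as close to $\Phi^*$ as we like. The estimator
(\ref{eq:new}) is then unbiased by Lemma~\ref{le:null}(a), and
Lemma~\ref{le:cov} gives $\limsup\lambda^NV_\lambda\le\|\Phi^*\|_\cH^2$.

\medskip\noindent{\it The lower bound: common part.}
We use the classical method of variables orthogonal to all unbiased estimators
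of zero (Barankin 1949; Lehmann \& Scheff\'e 1950). Take a sequence of unbiased
estimators $T$ with $\lambda^N\Var T$ bounded, and put
$Z=\lambda^{N/2}(T-w_N)$. Then $\avg Z=0$ and $\|Z\|_2$ is bounded. For any
square integrable $U$,
\begin{equation}\label{eq:cr}
 \lambda^N\Var T\ge2\Cov(\lambda^{N/2}w_N,U)-\Var U+2\Cov(Z,U).
\end{equation}
We shall choose $U$ so that the last term is negligible and the other two
reproduce (\ref{eq:dual}).

First we find the mean of $Z$ under a process $Q$ of arbitrary density
$\lambda_Q$. Mixing $Q$ with the empty process or with a Poisson process
produces a process of density $\lambda$, so $Z$ is $Q$-integrable. If
$\lambda_Q<\lambda<\lambda_{Q'}$, then $Z$ has mean zero under the mixture of
$Q$ and $Q'$ that has density $\lambda$. This says that
$\avg Z_Q/(\lambda_Q-\lambda)=\avg Z_{Q'}/(\lambda_{Q'}-\lambda)$. Hence there
is a constant $c$ with
\begin{equation}\label{eq:affine}
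 \avg Z_Q=c\,(\lambda_Q-\lambda)\quad\text{for every process }Q .
\end{equation}

\noindent{\it The lower bound in class A.}
Translation sums of local statistics are the usual scores for stationary fields
(e.g.\ Greenwood \& Wefelmeyer 1999). Our kernels extend over the whole survey,
and we must show that such a sum can be cut off just outside $W$. Let $W_r$ be
the closed $r$-neighborhood of $W$.

\begin{lemma}\label{le:score}
Let $\Psi$ be a test kernel of order $k\ge2$, or let $k=1$ and $\Psi=1$. In
class A, for every $r>0$ and every $q$,
\[
 \big|\Cov\big(Z_0,J(\Psi1_{W_r^k})\big)\big|\le O(L^{-q})\,\|Z_0\|_2 ,
\]
uniformly over all functions $Z_0$ of $D\cap W$ that have mean zero under every
process of every density.
\end{lemma}

\begin{proof}
We use the coupling lemma of Berbee (1979). On an enlarged probability space,
there is a copy of $D\cap A$ that is independent of $D\cap B$ and differs from
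$D\cap A$ with probability $\beta=\beta(D\cap A,D\cap B)$. By H\"older's
inequality it follows that
\begin{equation}\label{eq:dav}
 |\Cov(F,G)|\le2\beta^{1/4}\|F\|_2\|G\|_4
\end{equation}
when $F$ is a function of $D\cap B$ and $G$ is a function of $D\cap A$.

If $h$ is supported in $A^k$, then
$|J(h)|\le\sup|h|\,(\#(D\cap A)/\lambda+|A|)^k$. All moments of this bound are
uniformly bounded for $L\ge1$ and $A$ of bounded diameter. Suppose now that
$|h|\le|\Psi|$, and that $x_1$ is confined to a unit cube at a distance $b$
from $W$, where $b$ exceeds a sufficiently large constant. By (\ref{eq:mix})
and (\ref{eq:dav}),
\begin{equation}\label{eq:far}
 |\Cov(Z_0,J(h))|\le O\big((Lb)^{-q}\big)\|Z_0\|_2 .
\end{equation}
Hence
$\Gamma=\lim_{R\to\infty}\Cov\big(Z_0,J(\Psi1_{\{|x_1|\le R\}})\big)$ exists,
and it can be summed over any grid of unit cubes. Averaging over the position
of the grid gives
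\[
 \Gamma=\int\Cov(Z_0,\phi_t)\,dt,\qquad
 \phi_t=J\big(\Psi1_{\{x_1\in t+[0,1)^d\}}\big).
\]

\emph{Step 1: $\Gamma=0$.} Let $\mathbf x$ be a nonempty finite set. Consider
the process $\bigcup_t(\mathbf x-t)$, where $t$ runs over a Poisson process of
density $\nu$. The mean of $Z_0$ under this process is
$e^{-\nu|\mathbf x-W|}$ times an absolutely convergent power series in $\nu$,
and it vanishes for all $\nu>0$. The first two coefficients give
\begin{equation}\label{eq:cob}
 Z_0(\emptyset)=0,\qquad \int Z_0\big((\mathbf x-t)\cap W\big)\,dt=0 ,
\end{equation}
with an absolutely convergent integral. Let $R_W=\max_{y\in W}|y|$ and
\[
 Y_R=\int_{|t|\le R}Z_0\big((D-t)\cap W\big)\,dt .
\]
Apply (\ref{eq:cob}) to $\mathbf x=D\cap\{|y|\le R+R_W\}$. It shows that $Y_R$
equals minus the integral of $Z_0((\mathbf x-t)\cap W)$ over $|t|>R$. Thus
$Y_R$ depends only on the points of $D$ with $|y|\ge R-R_W$. Also
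$\|Y_R\|_2=O(R^d)\|Z_0\|_2$ by stationarity. For fixed $L$, (\ref{eq:mix}) and
(\ref{eq:dav}) therefore give $\Cov(Y_R,\phi_0)\to0$ as $R\to\infty$. By
stationarity this covariance is $\int_{|t|\le R}\Cov(Z_0,\phi_{-t})\,dt$, so
$\Gamma=0$.

\emph{Step 2: tuples with a vertex outside $W_r$ contribute
$O(L^{-q})\|Z_0\|_2$ to $\Gamma$.} By (\ref{eq:far}) we may restrict $x_1$ to a
fixed ball. Cover the relevant region by finitely many disjoint cubes of
diameter $r'=\min(r,r_0)/4$, taking $r'=r/4$ if $k=1$. Classify the tuples by
the first index $i$ with $x_i\notin W_r$ and by the cube $A$ containing $x_i$.
Let $h$ be the restriction of $\Psi$ to one class. The set
$B=\{y:\dist(y,A)\ge2r'\}$ contains $W$ and all the other vertices. Writing
$h_x$ for $h$ with $x_i=x$, we have
\[
 J(h)=\lambda^{-1}\sum_{x\in D\cap A}J(h_x)-\int_AJ(h_x)\,dx ,
\]
where $J(h_x)$ depends only on $D\cap B$. Replace $D\cap A$ by Berbee's copy.
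The resulting variable has conditional mean zero given $D\cap B$, so it is
uncorrelated with $Z_0$. Both variables have bounded fourth moments, so they
differ by $O(\beta^{1/4})$ in $L^2$. By (\ref{eq:mix}) this is $O(L^{-q})$ for
every $q$.

The two steps together prove the lemma.
\end{proof}

Put $\bar\delta=\lambda^{1/2}J(1_W)$. By (\ref{eq:affine}) we can write
$Z=Z_0+\gamma\bar\delta$, with $Z_0$ as in Lemma~\ref{le:score} and $\gamma$ a
number that may depend on $\lambda$. Choose test kernels
$\Psi_2,\dots,\Psi_N$, put $\Psi_1=1$, and let
$U_k=\lambda^{k/2}J(\Psi_k1_{W_r^k})$. We take $r$ with $|\partial W_r|=0$,
which excludes at most countably many values. Then Lemma~\ref{le:cov} applies
in the window $W_r$. By Lemma~\ref{le:score},
\[
 \Cov(Z,U_k)=\gamma\Cov(\bar\delta,U_k)+o(1)\,(\|Z\|_2+|\gamma|).
\]
For $k=1$ the left side is bounded and $\Cov(\bar\delta,U_1)\to s|W|>0$. Hence
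$\gamma$ is bounded. For $k\ge2$ the kernel $\Psi_k$ has no contractions, so
$\Cov(\bar\delta,U_k)\to0$, and therefore $\Cov(Z,U_k)\to0$. With
$U=\sum_{k=2}^NU_k$, inequality (\ref{eq:cr}) gives
\[
 \liminf\lambda^N\Var T\ge
 \sum_{k=2}^Nk!\,s^k\Big\{2(\Phi_k,\Psi_k)-\int_{W_r^k}\Psi_k^2\Big\},
\]
where $\Phi_k=0$ if $N-k$ is odd. Let $r\to0$ and take the supremum over the
$\Psi_k$. By Lemma~\ref{le:null}(b) and (\ref{eq:dual}), the right side becomes
$\|\Phi^*\|_\cH^2$.

\medskip\noindent{\it The lower bound in class B.}
The field need not mix, so we perturb the process explicitly. Write $\rho[g]$
to show the dependence on the field. For $u\in C_c(\R^d)$ and large $\lambda$
put
\[
 \rho^u=\rho+\epsilon\,u\min(\rho,2)>0 .
\]
Let $P^u$ be the law in $W$ of the Cox process with density $\lambda\rho^u$,
and let $u_t=u(\cdot-t)$.

Replace $u$ by the periodic function $\sum_{z\in\mathbb Z^d}u_{t+Mz}$, where
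$t$ is uniform in $[0,M)^d$ and independent of $g$. The resulting Cox process
is stationary, and its density exceeds $\lambda$ by
$\epsilon\lambda M^{-d}\avg{\min(\rho,2)}\int u$. For large $M$ at most one
term of the sum is nonzero on $W$, so its law in $W$ is
$P^0+M^{-d}\int(P^{u_t}-P^0)\,dt$. By (\ref{eq:affine}),
\begin{equation}\label{eq:bump}
 \int\avg Z_{P^{u_t}}\,dt=c'\int u ,
\end{equation}
with $c'$ independent of $u$.

\begin{lemma}\label{le:lr}
There are functions $\Lambda(u)\ge0$ of $(g,D)$ such that
$\avg{F\Lambda(u)}=\avg F_{P^u}$ for all $F=F(D\cap W)\ge0$, and
\[
 \avg{\Lambda(u)\Lambda(u')}\to\exp(u,C^{-1}u').
\]
Here $u,u'$ are restricted to $W$. The convergence is bounded over all
translates of $u$ and $u'$. Moreover $\Lambda(u)=1$ if $u=0$ on $W$.
\end{lemma}

\begin{proof}
The idea is to produce part of the perturbation by shifting the Gaussian field.
Put $a=C^{-1}u$ and $b=\Xi a=u-a$. Both are continuous on $W$, and bounded by a
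constant times $\sup|u|$. The Cameron--Martin formula states that
\[
 \avg{G(g)}=\avg{G(g-b)\,H_u},\qquad H_u=\exp\big((a,g)-(a,\Xi a)/2\big),
\]
for functionals $G\ge0$ of the field on $W$. Given $g$, the likelihood ratio of
the Poisson density $\lambda\rho'$ with respect to $\lambda\rho=\lambda\rho[g]$
is
\[
 \ell(\rho')=\prod_{x\in D\cap W}\frac{\rho'(x)}{\rho(x)}\,
 \exp\Big(-\lambda\int_W(\rho'-\rho)\Big).
\]
It satisfies
\begin{equation}\label{eq:ll}
 \avg{\ell(\rho')\ell(\rho'')\mid g}
 =\exp\Big(\lambda\int_W\frac{(\rho'-\rho)(\rho''-\rho)}\rho\Big).
\end{equation}
Let $E$ be the set of functions bounded by $\sqrt\lambda$ on $W$, and define
\[
 \Lambda(u)=1_E(g-b)\,H_u\,\ell(\rho^u[g-b])+1_{E^c}(g)\,\ell(\rho^u[g]).
\]
Conditioning on $g$ and applying the Cameron--Martin formula to the first term
gives $\avg{F\Lambda(u)}=\avg F_{P^u}$.

Since $\min(\rho,2)^2/\rho\le2$, equation (\ref{eq:ll}) bounds the mean square
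of the second term by $\Pr(g\notin E)\exp(2\int u^2)$, which tends to zero. On
the event $g-b\in E$, the function $\rho[g]$ is bounded above and away from
zero by constants, and $\sqrt\lambda\,(\rho^u[g-b]-\rho[g])$ is bounded by a
constant. For each path $g$ this event occurs for all large $\lambda$, and the
last expression tends to $u-b=a$. With $a'=C^{-1}u'$, equation (\ref{eq:ll})
and dominated convergence give
\[
 \avg{\Lambda(u)\Lambda(u')}\to\avg{H_uH_{u'}}e^{(a,a')}
 =e^{(a,\Xi a')+(a,a')}=e^{(u,C^{-1}u')} .
\]
All the bounds used are uniform over translates.
\end{proof}

Define $e(u)\in\cH$ by $e(u)_k=(C^{-1}u)^{\otimes k}/k!$. Lemma~\ref{le:lr}
says that
\[
 \Cov(\Lambda(u),\Lambda(u'))\to(e(u),e(u'))_\cH .
\]
Also $\sqrt\lambda(\rho^u-1)\to g+u$ in every $L^p$, so by Wick's formula
\[
 \Cov(\lambda^{N/2}w_N,\Lambda(u))\to
 \int\Phi\,\avg{(g+u)^{\otimes N}-g^{\otimes N}}
 =\sum_k(\Phi_k,u^{\otimes k})=([\Phi],e(u))_\cH ,
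\]
again boundedly over translates. Take finitely many functions $u^i$ and real
numbers $\theta_i$ with $\sum_i\theta_i\int u^i=0$, and put
\[
 U=\sum_i\theta_i\int\big(\Lambda(u^i_t)-1\big)\,dt,\qquad
 f=\sum_i\theta_i\,\bar e(u^i),\qquad \bar e(u)=\int e(u_t)\,dt .
\]
The integrands vanish outside a bounded set of $t$. By (\ref{eq:bump}),
$\Cov(Z,U)=0$. So (\ref{eq:cr}) gives
\begin{equation}\label{eq:lowB}
 \liminf\lambda^N\Var T\ge2([\Phi],f)_\cH-\|f\|_\cH^2 .
\end{equation}

The vectors $f$ obtained in this way form a linear space, and it remains to
show that its closure contains $\cM$. It contains
$\bar e(\theta u)-\theta\bar e(u)$ for every real $\theta$. This is an entire
function of $\theta$ with values in $\cH$. Its Taylor coefficient of order
$k\ge2$, which lies in the closure, is
\[
 \frac1{k!}\,(C^{-1})^{\otimes k}\int u_t^{\otimes k}\,dt .
\]
Suppose that a symmetric $h\in L^2(W^k)$ is orthogonal to
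$\int u_t^{\otimes k}dt$ for all $u$. Then $\int h(x+t)\,dt$ integrates to zero
against every $u^{\otimes k}$. By polarization it vanishes almost everywhere,
so $h\perp\cI_k$. Hence the closed span of the kernels
$\int u_t^{\otimes k}dt$ contains $\cI_k$, as required. Now (\ref{eq:dual})
and (\ref{eq:lowB}) give the lower bound, and Theorem~\ref{th:main} is proved.
\qed

\medskip\noindent{\it Proof of Theorem~\ref{th:free}.}
We let the close pairs in the catalog supply the unknown factors of $\tau$. For
$k=N-2j\ge1$ write $\Phi_k=c_{N,j}\tau^jF_j$, where the diagonal integral $F_j$
of $\Phi$ does not depend on the process. By Lemma~\ref{le:null}(b), choose
$m_j\in\cN_k^0$ close to $\cP F_j-F_j$.

Take continuous probability densities $\varphi_1,\dots,\varphi_j$ with disjoint
compact supports in a small ball around the origin, none containing the origin.
Take $\chi\in C_c(\R^d)$ with $\chi(0)=1$, and define a kernel of order $N$ by
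\[
 h_j(y,z,z')=m_j(y)\prod_{i=1}^j\varphi_i(z_i-y_1)\,
 \chi\Big(\frac{z_i'-z_i}r\Big).
\]
If the ball and $r$ are small enough, $h_j$ is supported in $W^N$, and on its
support only the pairs $(z_i,z_i')$ can coincide. Contracting all $j$ pairs
gives $\tau^jm_j$. Contracting $l<j$ of them gives $\tau^l$ times a kernel of
norm $O(r^{d/2})$.

Let $\tilde\Phi$ be the symmetrization of $\Phi+\sum_jc_{N,j}h_j$. Then
\[
 [\tilde\Phi]_k=c_{N,j}\tau^j(\cP F_j+d_j),
\]
where the $d_j$ do not depend on the process. They are as small as we like if
we choose first the $m_j$ and then $r$. For $s\ge s_0$ we have
$|\tau|\le s\max(1,1/s_0)$. Hence
\[
 \|[\tilde\Phi]-\Phi^*\|_\cH\le c\,s^{N/2}\max_j\|d_j\|,\qquad
 \|\Phi^*\|_\cH\ge s^{N/2}\|\cP\Phi\|,
\]
with $c$ depending only on $N$ and $s_0$. Lemma~\ref{le:cov} and
Theorem~\ref{th:main} give the variance bound. For even $N$ every $k$ is at
least $2$. Then each $h_j$ is balanced, being $m_j$ times a translation
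invariant factor, and Lemma~\ref{le:null}(a) gives unbiasedness. For odd $N$
the bias is $o(\lambda^{-N/2})$ by the last statement of Lemma~\ref{le:cov}.
\qed

\medskip\noindent{\it Proof of Theorem~\ref{th:loss}.}
An analytic field is determined by its values on an open set. The consequences
of this for prediction are well known (see Stein 1999). The next lemma shows
that it can be exploited without giving up unbiasedness.

\begin{lemma}\label{le:an}
Let $k\ge2$, and let $\zeta$ be a stationary ergodic field such that
$x\mapsto\zeta(x)$ is real analytic with values in $L^{2k}$. For every bounded
symmetric kernel $f$ on $W^k$,
\[
 \inf_{n\in\cN_k^0}\Var\int(f+n)\,\zeta^{\otimes k}=0 .
\]
\end{lemma}

\begin{proof}
The variables $\int n\,\zeta^{\otimes k}$ have mean zero. Let $F\in L^2$ have
mean zero and be orthogonal to all of them. The function
$G(x)=\avg{F\zeta(x_1)\cdots\zeta(x_k)}$ is symmetric, real analytic and
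orthogonal to $\cN_k^0$. By Lemma~\ref{le:null}(b), its restriction to $W^k$
lies in $\cI_k$. So $\sum_i\nabla_{x_i}G$ vanishes on an open set, and hence
everywhere. Thus $G(x)$ equals the average of $G(x+t)$ over any ball of
translations $t$. By the mean ergodic theorem these averages tend to
$\avg F\avg{\zeta(x_1)\cdots\zeta(x_k)}=0$. Therefore $F$ is orthogonal to
$\int f\zeta^{\otimes k}$. It follows that this variable, once centered, lies
in the closed span of the variables $\int n\,\zeta^{\otimes k}$.
\end{proof}

The field $g_0$ is ergodic because it has a spectral density. Its spectral
representation extends it to a complex strip around $\R^d$, as a holomorphic
family of Gaussian variables. Hence $g_0$ and $e^{g_0}$ are analytic in every
$L^p$, and the lemma applies to $g_0$ and to $\delta=e^{g_0-K_0(0)/2}-1$. We
also note that the Fourier transform of a nonzero compactly supported measure
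is entire, so it is nonzero almost everywhere.

For (a), write $\Phi_k=\alpha^j\Phi_k^0$, with $\Phi_k^0$ independent of
$\alpha$. For each fixed symmetric $f$, as $\alpha\to\infty$,
\[
 \alpha^{-k}\|f\|_C^2\to(f,K_0^{\otimes k}f)\le\Var\int f\,g_0^{\otimes k},
\]
where the inequality follows from Wick's formula. For $k\ge2$ and
$n\in\cN_k^0$ we have $\|\Phi_k^*\|_C\le\alpha^j\|\Phi_k^0+n\|_C$. By
Lemma~\ref{le:an}, the limit (\ref{eq:min}) is therefore $o(\alpha^N)$. The
limit (\ref{eq:varw}) is at least
$N!\,\alpha^N\int|\hat\Phi|^2p^{\otimes N}$, and this integral is positive.

For (b), equation (\ref{eq:cox}) gives
$\Var J(h)\to\Var\int h\,\delta^{\otimes N}$ for every kernel $h$ of order $N$.
Taking $h=\Phi+n$ with $n\in\cN_N^0$, Lemmas~\ref{le:null}(a) and \ref{le:an}
show that $V_\lambda\to0$. It remains to see that the limit for $h=\Phi$ is
positive. Every nonzero measure $\mu$ on $W$ has
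$\Var\int g_0\,d\mu=\int|\hat\mu|^2p>0$. The support of a centered Gaussian
measure is a closed linear subspace, so the support of $g_0$ is all of $C(W)$.
If $\int\Phi\,\delta^{\otimes N}$ were almost surely constant, this homogeneous
polynomial in $\delta$ would be constant on an open subset of $C(W)$. It would
then vanish identically, which contradicts $\|\Phi\|>0$. \qed

\section{Discussion}

The results are easiest to read in class A with $\Phi\in\cI_N$. For $N=2$ the
only contraction is a constant, so the Landy--Szalay form is asymptotically
optimal for every such kernel. For $N=3$,
\[
 \lim\frac{\Var w_3}{V_\lambda}
 =1+\frac32\Big(1-\frac1s\Big)^2\,
 \frac{\|\int\Phi(z,z,\cdot)\,dz\|^2}{\|\Phi\|^2}.
\]
If $\Phi$ is constant on $W^3$, the ratio tends to $5/2$ for rich halos. If
$\Phi$ selects the triangles with a side shorter than $r$, and $s\ne1$, the
ratio grows like $r^{-d}$ as $r\to0$. For $N=4$,
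\[
 \lim\lambda^4(\Var w_4-V_\lambda)
 =72\,s^2(s-1)^2\,\Big\|(1-\cP)\int\Phi(z,z,\cdot,\cdot)\,dz\Big\|^2 .
\]
This is an edge effect of leading order: the room available to a close pair of
points depends on where the other two vertices lie in the survey. The
reweighting of Theorem~\ref{th:free} removes it.

In class B, the optimal kernels (\ref{eq:star}) apply an inverse covariance
weight at each vertex. The lower order terms in (\ref{eq:new}) generalize the
linear term of Creminelli et al.\ (2006). This structure is due to the Gaussian
literature cited in \S1. Theorem~\ref{th:main} adds that no unbiased function
of the point catalog improves on it, at any order $N$. A wrong choice of $K$ in
(\ref{eq:new}) can increase the variance, but it never introduces a bias. Since
$\Phi^*$ is linear in $\Phi$, the same choice is optimal for all linear
combinations of bins of a given order.

Theorem~\ref{th:loss}(b) shows that the continuum variance of $w_N$ is not a
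lower bound for unbiased estimation. The proof that $V_\lambda\to0$ uses only
ergodicity and analyticity of the density field. It gives no rate, the weights
depend on the process, and we do not propose it as a practical method.

Several questions remain. We have assumed a known mean density and an infinite
random catalog, and we have not treated the multinomial estimator of SS. As in
SS, the target for $N\ge4$ is the full moment of the overdensity rather than
its connected part. The case $s=0$ is excluded. Finally, classes A and B are
treated separately. When halos are modulated by a large-scale field, local
statistics other than the number of points can carry additional information
about that field, and we do not know the minimal variance in that case.

\end{document}
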